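# Privately Learning Subspaces Beyond Subsample-and-Aggregate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singhal and Steinke showed that a $k$-dimensional subspace can be learned from nearby Gaussian data, under $(\varepsilon,\delta)$-differential privacy, with about $kL$ samples. Here $L=\ln(1/\delta)/\varepsilon$, and the ambient dimension is arbitrary. We reduce this to $O(k+L+(kL\log(2kL))^{2/3})$ samples in polynomial time, and to the optimal $O(k+L)$ without a time bound. We also weaken the required eigenvalue gap, and we assume nothing about the scale or condition number of the covariance. Under the planted sparse vector conjecture, the term $(kL)^{2/3}$ is necessary in polynomial time, up to a factor $k^{o(1)}$.

## 1 Introduction

The cost of differential privacy usually grows with the dimension of the data. When data in $\mathbb R^d$ lie close to a subspace of dimension $k\ll d$, an analyst can avoid much of that cost by first finding the subspace. Singhal and Steinke [SS21] showed that this first step can itself be private, with a sample size that does not depend on $d$.

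Throughout, $1\le k<d$, $0<\varepsilon\le1$, $0<\delta\le1/2$, and
$$L=\frac{\ln(1/\delta)}{\varepsilon}.$$
About $k$ samples are needed to span the subspace, and about $L$ are needed for privacy. The known efficient algorithms pay the product of the two, because they compare the subspaces found in $\Theta(L)$ disjoint batches of at least $k$ points each. We ask:

> How many samples does a polynomial-time private algorithm need in order to learn a subspace?

For a large enough eigenvalue gap, the answer is $k+L+(kL)^{2/3}$, up to subpolynomial factors in the last term. The upper bound is unconditional. The necessity of the last term rests on an average-case hardness conjecture.

The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. Running times refer to the real-number model. We count sampling, eigendecomposition, and solving a semidefinite program of polynomial size as polynomial-time operations.

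### 1.1 Our Contributions: Exact Case

Suppose first that all but $\ell$ of the points lie exactly in the subspace. For points in general position, the exact algorithm of [SS21] needs only $O(k+\ell+L)$ samples, but it enumerates all $k$-subsets of the data. For Gaussian data we give an efficient algorithm.

**Theorem 1.1 (Main Result, Exact Case).** Suppose
$$n\ge C\Big(k+\ell+L+\big(k(\ell+L)\ln n\big)^{2/3}\Big).$$
There is a polynomial-time algorithm with the following properties.

- It is $(\varepsilon,\delta)$-differentially private on all inputs in $\mathbb R^{d\times n}$.
- Given $n$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma$ has rank $k$ and an adversary has replaced at most $\ell$ samples, it outputs the range of $\Sigma$ with probability at least $0.9$.

Theorem 4.6 shows that every private algorithm needs $\Omega(k+L)$ samples, even when $\ell=0$. Under the planted sparse vector conjecture, it also shows that every efficient one needs $(kL)^{2/3}k^{-o(1)}$ samples. Both bounds apply to algorithms that only approximate the subspace.

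### 1.2 Our Contributions: Approximate Case

Now let $\Sigma$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, with $\lambda_k>0$ and $\lambda_{k+1}\le\gamma^2\lambda_k$. The goal is to estimate the projector $\Pi$ onto its top $k$ eigenvectors, to operator-norm error $\alpha$. The main theorem of [SS21] does so when
$$n\ge C\Big(L(k+\ln L)+\frac{\gamma^2d^2kL\,(k+\ln(kL))}{\alpha^2}\Big).\tag{1}$$

**Theorem 1.2 (Main Result, Approximate Case).** Let $0<\alpha<1$, $0<\gamma\le c$ and $d\ge\ln n$. Suppose
$$n\ge C\Big(k+L+(kL\ln n)^{2/3}+\frac{\gamma^2d}{\alpha^2}+\frac{\gamma dL}{\alpha}\sqrt{k+\gamma^2d+\ln n}\Big).\tag{2}$$
There is a polynomial-time algorithm with the following properties.

- It is $(\varepsilon,\delta)$-differentially private on all inputs in $\mathbb R^{d\times n}$.
- Given $n$ samples from any $\mathcal N(0,\Sigma)$ as above, it outputs a rank-$k$ projector $\widehat\Pi$ such that $\|\widehat\Pi-\Pi\|\le\alpha$ with probability at least $0.9$.

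Without the bound on running time, the term $(kL\ln n)^{2/3}$ can be deleted.

After adjusting constants, (1) implies (2). Indeed, (1) makes both $L(k+\ln n)$ and $\gamma^2d^2L/\alpha^2$ small multiples of $n$, and hence also their geometric mean. To see the size of the gain, assume $k\ge\ln n$.

- **Fewer samples at the same gap.** Condition (1) gives $n=O(kL)$ when $\gamma=O(\alpha/(d\sqrt k))$. At that gap we need only $O(k+L+(kL\ln n)^{2/3})$ samples, which Theorem 4.6 shows to be nearly optimal in polynomial time under the conjecture. When $L\le\sqrt k/\ln k$, our bound is $O(k)$, the same as without privacy.
- **A weaker gap at the same sample size.** With $n=\Theta(kL)$ we allow $\gamma=\Theta(\alpha\sqrt k/d)$, which is larger by a factor of $k$.

For $\gamma^2d\le k$, the last two terms of (2) agree, up to logarithms, with the minimax rate given for the spiked model in [CXZ24]. We do not claim optimal dependence on $\gamma$ outside that range. Theorem 5.2 is a sharper statement in terms of the trace of the noise covariance.

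### 1.3 Related Work

Ashtiani and Liaw [AL22] gave an efficient algorithm for the exact case. Kamath, Mouzakis, Singhal, Steinke and Ullman [KMSSU22] refined the approximate algorithm of [SS21] for sample sizes polynomial in $d$. Tsfadia [Tsf24] proved distribution-free bounds under multiplicative singular-value gaps. All three use subsample-and-aggregate [NRS07]. Private spans of arbitrary data are studied in [KMMST25], with quadratic dependence on the dimension of the span. Moran and Yan [MY26] obtain linear dependence for PAC learning of subspaces, at the level of sample complexity.

Private PCA on general data needs a sample size polynomial in $d$ [DTTZ14]. Cai, Xia and Zha [CXZ24] obtain near-optimal rates in the spiked model, but their privacy guarantee holds only with high probability over data drawn from that model. Düngler and Sanyal [DS26] obtain corresponding rates with worst-case privacy. Their bounds depend on $\lambda_1/\lambda_k$, and the guarantee for their base algorithm assumes $n\gtrsim dk/\varepsilon$.

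Sum-of-squares relaxations have been used for private estimation in [KMV22, HKMN23], among others. Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] certify that no $R$ of $n$ Gaussian points in $\mathbb R^k$ carry much variance, once $n$ exceeds $k+R+(kR)^{2/3}$ by a small polynomial factor. They also suggest that such certificates could improve private estimators. Our exponent $2/3$ is their threshold, and we prove the form of the certificate that we need in Section 3. Our lower bound follows the principle that privacy induces robustness [GH22], applied to the detection problem of Mao and Wein [MW21].

**Limitations of Prior Work.** Subsample-and-aggregate uses $\Omega(kL)$ samples by design. The stable estimator of Brown, Hopkins and Smith [BHS23] meets the same barrier, since it requires $L$ times the largest leverage score to be small. For black-box monotone statistics, Brown, Linder, Majid and Singhal [BLMS26] save a factor $t$ in samples at a cost of $e^{O(t)}$ in time, and show that this tradeoff is necessary. We know of no earlier efficient subspace learner with worst-case privacy that saves a polynomial factor over $kL$.

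### 1.4 Our Techniques

We attach to each dataset a convex set of matrices that are certified to lie below its second-moment matrix after any $m$ deletions. Changing one data point shifts $m$ by at most one. Such interleaving is familiar from [FDY22], and it gives low-sensitivity scores for propose-test-release [DL09]. We call $x_i$ an inlier if $x_ix_i^T$ is a certified lower bound. In the exact case, we test that nearly all points are inliers and release their span.

The approximate case needs a stable estimate. Following [BHS23], we average the inlier indicators over many values of $m$ to get weights that are stable in $\ell_1$. When $n\ll kL$, however, weighted PCA can still be too sensitive. A group of $L$ admissible points can tilt the fit and leave another admissible point with a large residual.

We therefore regress the data on itself, using the Huber loss [Hub64] and a ridge penalty. The Huber loss caps the influence of each residual. Only $O(L)$ points leave the region where the loss is quadratic, and the certificate shows that the remaining points supply enough curvature. Making the regression matrix symmetric lets us turn this curvature into stability of its top eigenspace. Further semidefinite tests choose the scale and verify the eigenvalue gap.

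## 2 Notation, Definitions, and Background Results

### 2.1 Linear Algebra and Probability Preliminaries

We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For symmetric $A$, let $\Pi_k(A)$ be the projector onto its top $k$ eigenvectors, with ties broken by a fixed rule. For $A\succeq0$, Ky Fan's principle gives
$$\operatorname{tail}_k(A):=\sum_{j>k}\lambda_j(A)=\min\{\langle A,N\rangle:0\preceq N\preceq I,\ \operatorname{tr}N\ge d-k\}.$$
Projectors of equal rank satisfy $\|\Pi-\Pi'\|=\|(I-\Pi')\Pi\|$.

A *weighting* of a dataset $X=(x_1,\dots,x_n)$ is a vector $v\in[0,1]^n$. We put
$$\operatorname{def}(v)=\sum_i(1-v_i),\qquad M_v=\sum_iv_ix_ix_i^T.$$

**Lemma 2.1 (Davis–Kahan [DK70]).** Let $A,A'$ be symmetric, with $g=\lambda_k(A)-\lambda_{k+1}(A')>0$. Then $\Pi=\Pi_k(A)$ and $\Pi'=\Pi_k(A')$ satisfy
$$\|\Pi-\Pi'\|\le\|(A-A')\Pi\|/g,\qquad\|\Pi-\Pi'\|_F\le\sqrt2\,\|(A-A')\Pi\|_F/g.$$

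**Lemma 2.2 (Gaussian Matrices; see [DS01, Ver18]).** Let $Y$ have $m$ independent $\mathcal N(0,S)$ columns, and let $t\ge0$. With probability at least $1-e^{-t^2/2}$,
$$\|Y\|\le\sqrt{\operatorname{tr}S}+(\sqrt m+t)\sqrt{\|S\|}.$$
If $S=I_k$ and $m\ge k$, then with the same probability the least singular value of $Y$ is at least $\sqrt m-\sqrt k-t$.

**Lemma 2.3 ([Tro16, Theorem 5.1]).** Independent random positive semidefinite $D\times D$ matrices $W_i$ satisfy
$$\mathbb E\Big\|\sum_iW_i\Big\|\le2\Big\|\sum_i\mathbb EW_i\Big\|+C\ln(2D)\,\mathbb E\max_i\|W_i\|.$$

### 2.2 Privacy Preliminaries

Two datasets are *neighbours* if they differ in at most one column. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) [DMNS06] if
$$\Pr[\mathcal M(X)\in\mathcal O]\le e^\varepsilon\Pr[\mathcal M(X')\in\mathcal O]+\delta$$
for all neighbours $X,X'$ and all events $\mathcal O$. We use post-processing and basic composition [DR14]. We also use group privacy: if $X,X'$ differ in $m$ columns, then
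$$\Pr[\mathcal M(X)\in\mathcal O]\le e^{m\varepsilon}\big(\Pr[\mathcal M(X')\in\mathcal O]+\delta/\varepsilon\big).\tag{3}$$
An output $\bot$ means failure and may be replaced by a fixed subspace.

### 2.3 Basic Differentially Private Mechanisms

**Lemma 2.4.** Each of the following is $(\varepsilon,\delta)$-DP.

1. Adding truncated Laplace noise $\xi\sim\mathrm{TLap}(\varepsilon,\delta)$ to a statistic of sensitivity $1$. The noise satisfies $|\xi|\le\xi_{\max}=O(L)$ [GDGK20].
2. Adding independent $\mathcal N(0,2\Delta^2\ln(1.25/\delta)/\varepsilon^2)$ noise to each coordinate of a statistic of $\ell_2$-sensitivity $\Delta$ [DR14].
3. The stability-based histogram of $t$ items over any domain. With probability $0.99$, it estimates all relative frequencies to within $O(L/t)$ [BNS16].

Call predicates $\mathsf C_0,\dots,\mathsf C_T$ on datasets a *ladder* if $\mathsf C_m(X)$ implies $\mathsf C_{m+1}(X')$ for all $m<T$ and all neighbours $X,X'$. This includes the case $X'=X$. The *score* of the ladder is
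$$q(X)=\#\{0\le m<T:\mathsf C_m(X)\text{ holds}\}.$$
Three facts are immediate. The score has sensitivity $1$. If $\mathsf C_0(X)$ holds, then $q(X)=T$. If $q(X)>0$, then $\mathsf C_T$ holds for $X$ and for all its neighbours.

## 3 Certificates

Let $a=(a_1,\dots,a_n)$ and $u=(u_1,\dots,u_D)$ be formal variables. We think of $a_i=1$ as deleting point $i$.

**Definition 3.1.** For an integer $m\ge0$, an *$m$-functional* is a linear functional $\tilde{\mathbb E}$ on the polynomials of degree at most $2$ in $a$ and at most $2$ in $u$, such that $\tilde{\mathbb E}1=1$ and:

- $\tilde{\mathbb E}f^2\ge0$ whenever $f$ has degree at most $1$ in $a$ and at most $1$ in $u$;
- $\tilde{\mathbb E}(a_i^2-a_i)p=0$ for every $i$ and every $p(u)$ of degree at most $2$;
- $\tilde{\mathbb E}(m-\sum_ia_i)g^2\ge0$ for every affine $g(u)$.

It is *genuine* if it is the expectation under a finitely supported distribution with $a\in\{0,1\}^n$ and $\sum_ia_i\le m$.

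The first two conditions give $\tilde{\mathbb E}a_ig^2\ge0$ and $\tilde{\mathbb E}(1-a_i)g^2\ge0$ for affine $g$. With $u$ of the same dimension as the data, define
$$\operatorname{val}_X(\tilde{\mathbb E})=\sum_i\tilde{\mathbb E}(1-a_i)\langle x_i,u\rangle^2,$$
$$\mathcal L_m(X)=\{M=M^T:\ \tilde{\mathbb E}\,u^TMu\le\operatorname{val}_X(\tilde{\mathbb E})\text{ for every $m$-functional }\tilde{\mathbb E}\}.$$

The $m$-functionals form the feasible set of a semidefinite program of polynomial size. For $m\ge1$ it is strictly feasible: take independent $a_i\sim\mathrm{Bernoulli}(1/(2n))$ and a standard Gaussian $u$. By duality, the constraint $M\in\mathcal L_m(X)$ then has a semidefinite description of polynomial size as well.

Our *inefficient variant* allows only genuine functionals, in this definition and everywhere below. All proofs apply to both variants.

**Lemma 3.2.**

1. $\mathcal L_{m+1}(X)\subseteq\mathcal L_m(X)$, and $\mathcal L_m(X)$ is closed downward under $\preceq$.
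2. If $M\in\mathcal L_m(X)$ and $\operatorname{def}(v)\le m$, then $M\preceq M_v$.
3. If $M\in\mathcal L_m(X)$, then $UMU^T\in\mathcal L_m(UX)$ for every linear map $U$.
4. Let $X,X'$ agree outside position $j$. Substituting $a_j=1$ turns an $m$-functional $\tilde{\mathbb E}$ into an $(m+1)$-functional $\tilde{\mathbb E}'$ with $\operatorname{val}_X(\tilde{\mathbb E}')\le\operatorname{val}_{X'}(\tilde{\mathbb E})$. Hence $\mathcal L_{m+1}(X)\subseteq\mathcal L_m(X')$.

*Proof.* Part 1 is immediate. For part 2, write $\mathbf 1-v$ as an average of Boolean vectors with at most $m$ ones, and take $u$ deterministic. For part 3, substitute $U^Tu$ for $u$.

For part 4, the substitution preserves the first two conditions of Definition 3.1. The third holds because
$$\tilde{\mathbb E}'\Big(m+1-\sum_ia_i\Big)g^2=\tilde{\mathbb E}\Big(m-\sum_ia_i\Big)g^2+\tilde{\mathbb E}a_jg^2\ge0.$$
The substitution removes the nonnegative $j$th term of the value and leaves the moments of $u$ unchanged. ∎

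The next lemma certifies Gaussian data at the threshold of [DHPT24]. As in certificates for random tensors [HSS15], the proof rearranges a quadratic form before taking its spectral norm.

**Lemma 3.3.** Let $Z=(z_1,\dots,z_n)$ have independent $\mathcal N(0,I_k)$ columns, and let $R\ge1$ be an integer. If
$$n\ge C\big(k+R+(kR\ln n)^{2/3}\big),$$
then $\frac n4I\in\mathcal L_R(Z)$ with probability at least $0.99$. In the inefficient variant, $n\ge C(k+R)$ suffices.

*Proof.* For the inefficient variant, apply Lemma 2.2 with $t=0.3\sqrt n$ to each set of $n-R$ columns. There are at most $e^{0.02n}$ such sets. So with probability $0.99$, all of them have least singular value at least $\sqrt n/2$, which proves the claim.

For general functionals, put $A_i=z_iz_i^T-I$ and $\bar k=k+\ln n$. Let $\Gamma$ be the symmetric $nk\times nk$ matrix with blocks $\Gamma_{ij}=A_jA_i$ for $i\ne j$ and $\Gamma_{ii}=0$.

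*Step 1: reduction to $\|\Gamma\|$.* Fix an $R$-functional. There is nothing to prove if $\tilde{\mathbb E}|u|^2=0$, so rescale to $\tilde{\mathbb E}|u|^2=1$. Put
$$h=\sum_i\tilde{\mathbb E}a_i\langle z_i,u\rangle^2,\qquad\mu=\sum_i\tilde{\mathbb E}a_i|u|^2\le R,\qquad\beta=\max_i|z_i|^2.$$
By Cauchy–Schwarz and the bound $A_i^2\preceq|z_i|^2z_iz_i^T+I$,
$$\begin{aligned}(h-\mu)^2&=\Big(\tilde{\mathbb E}\Big\langle u,\sum_ia_iA_iu\Big\rangle\Big)^2\le\tilde{\mathbb E}\Big|\sum_ia_iA_iu\Big|^2\\&=\sum_i\tilde{\mathbb E}a_i\,u^TA_i^2u+\tilde{\mathbb E}(a\otimes u)^T\Gamma(a\otimes u)\le\beta h+R(1+\|\Gamma\|).\end{aligned}$$
If $h\ge2R$, the left side is at least $h^2/4$. Therefore
$$h\le2R+4\beta+2\sqrt{R(1+\|\Gamma\|)}.\tag{4}$$

*Step 2: decoupling.* Let $z'_j$ and $A'_j$ come from an independent sample, and let $\Gamma'$ have blocks $A'_jA_i$ for all $i,j$. For a uniformly random $J\subseteq[n]$, the matrix $\Gamma$ is four times the average of its restriction to blocks in $J\times J^c$. Each such restriction is distributed as the same restriction of $\Gamma'$. Hence $\mathbb E\|\Gamma\|\le4\,\mathbb E\|\Gamma'\|$.

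Let $Y_j$ be the $j$th block column of $\Gamma'$. Given $Z$, the $Y_j$ are independent, and $\Gamma'\Gamma'^T=\sum_jY_jY_j^T$.

*Step 3: the norm bound.* Every fixed matrix $D$ satisfies $\mathbb E\langle D,A'_j\rangle^2\le2\|D\|_F^2$. Let $G$ be the Gram matrix with entries $\langle A_i,A_l\rangle$. For $y=(y_1,\dots,y_n)\in\mathbb R^{nk}$, coordinate $t$ of $Y_j^Ty$ is $\langle\sum_iA_ie_ty_i^T,A'_j\rangle$. Thus
$$\mathbb E\big[|Y_j^Ty|^2\mid Z\big]\le2\sum_t\Big\|\sum_iA_ie_ty_i^T\Big\|_F^2=2\sum_{i,l}G_{il}\langle y_i,y_l\rangle\le2\|G\|\,|y|^2.$$
Lemma 2.3, applied to the matrices $\operatorname{vec}(A_i)\operatorname{vec}(A_i)^T$, gives $\mathbb E\|G\|=O(n+\bar k^2\ln n)$.

Next put $\beta'=\max_j|z'_j|^2$ and $\nu=\max_{i,j}\langle z_i,z'_j\rangle^2/|z'_j|^2$. Since $A_iz'_j=\langle z_i,z'_j\rangle z_i-z'_j$,
$$\|Y_j\|^2=\Big\|\sum_iA_i(A'_j)^2A_i\Big\|\le2\beta'^2\big(\nu\|ZZ^T\|+n\big)+\beta\|ZZ^T\|+n.$$
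By Lemma 2.2 and union bounds, in every fixed $L^p$ norm, $\beta$ and $\beta'$ are $O(\bar k)$, $\nu$ is $O(\ln n)$, and $\|ZZ^T\|$ is $O(n)$. Hölder's inequality gives $\mathbb E\max_j\|Y_j\|^2=O(n\bar k^2\ln n)$. Applying Lemma 2.3 conditionally on $Z$, we obtain
$$\mathbb E\|\Gamma'\|^2=O(n^2+n\bar k^2\ln^2n).$$

*Step 4: conclusion.* With probability $0.99$, we have $ZZ^T\succeq\frac n2I$, $\beta=O(\bar k)$, and $\|\Gamma\|=O(n+\bar k\sqrt n\ln n)$. Then (4) gives, for every $R$-functional,
$$h=O\big(R+\bar k+\sqrt{Rn}+n^{1/4}\sqrt{R\bar k\ln n}\big).$$
The hypothesis makes both $Rk\ln n$ and $R\ln^2n$ small multiples of $n^{3/2}$, so $h\le n/4$. Hence $\operatorname{val}_Z(\tilde{\mathbb E})\ge n/2-h\ge n/4$. ∎

## 4 Exact Case

**Problem 4.1.** Let $X^*$ consist of $n$ samples from $\mathcal N(0,\Sigma)$, where $\Sigma$ has rank $k$. Given a dataset $X$ that differs from $X^*$ in at most $\ell$ columns, output the range of $\Sigma$.

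We prove Theorem 1.1 by showing that the following algorithm is private (Lemma 4.2) and accurate (Lemma 4.3). It solves polynomially many semidefinite programs.

> **Algorithm 1: Exact Subspace Estimator**
>
> 1. Draw $\xi\sim\mathrm{TLap}(\varepsilon,\delta)$. Set $T=\ell+\lfloor2\xi_{\max}\rfloor+1$ and $R=2T+1$.
> 2. For $T<m\le R$, compute $I_m(X)=\{i:x_ix_i^T\in\mathcal L_m(X)\}$.
> 3. Let $q(X)$ be the number of $m\in\{0,\dots,T-1\}$ with $|I_{R-m}(X)|\ge n-m$.
> 4. If $q(X)+\xi>\xi_{\max}$, return $S(X)=\operatorname{span}\{x_i:i\in I_{T+1}(X)\}$. Otherwise return $\bot$.

### 4.1 Privacy

**Lemma 4.2.** If $X,X'$ are neighbours and $q(X)>0$, then $S(X)=S(X')$. Algorithm 1 is $(\varepsilon,\delta)$-DP.

*Proof.* Let $X,X'$ agree outside position $j$. Lemma 3.2(4) gives $I_{m+1}(X)\setminus\{j\}\subseteq I_m(X')$. So the predicates $|I_{R-m}|\ge n-m$ form a ladder, with score $q$.

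If $q(X)>0$, then both $I_{T+1}(X)$ and $I_{T+1}(X')$ have at least $n-T$ elements. The indicator $v$ of $I_{T+1}(X')\setminus\{j\}$ therefore has $\operatorname{def}(v)\le T+1$. By Lemma 3.2(2), each $i\in I_{T+1}(X)$ satisfies $x_ix_i^T\preceq M_v$, and so $x_i\in S(X')$. The same argument with $X$ and $X'$ exchanged gives $S(X)=S(X')$.

If both scores are zero, both outputs are $\bot$. Otherwise the two outputs are the same function of the noisy score, and Lemma 2.4(1) applies. ∎

### 4.2 Accuracy

**Lemma 4.3.** Under the hypothesis of Theorem 1.1, Algorithm 1 solves Problem 4.1 with probability at least $0.9$.

*Proof.* Write $x_i^*=Uz_i$, with $UU^T=\Sigma$ and $z_i\sim\mathcal N(0,I_k)$. We have $R=O(\ell+L)$. By Lemmas 3.3, 3.2(3) and 2.2, with probability $0.9$ we have $\frac n4\Sigma\in\mathcal L_R(X^*)$ and $\max_i|z_i|^2\le n/4$.

Since $x_i^*x_i^{*T}\preceq|z_i|^2\Sigma$, it follows that $I_R(X^*)=[n]$. Thus $q(X^*)=T$, and $S(X^*)$ is the range of $\Sigma$. Every dataset within distance $\ell$ of $X^*$ has score greater than $2\xi_{\max}$, so $X$ passes the test. Applying Lemma 4.2 one replacement at a time gives $S(X)=S(X^*)$. ∎

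### 4.3 Lower Bound

The planted sparse vector problem asks us to distinguish two distributions on $z_1,\dots,z_n\in\mathbb R^k$.

- *Null:* the $z_i$ are independent samples from $\mathcal N(0,I_k)$.
- *Planted:* $z_i=(I-uu^T)g_i+h_iu$. Here $u$ is a uniformly random unit vector and $g_i\sim\mathcal N(0,I_k)$. The scalar $h_i$ is $0$ with probability $1-p$ and is $\mathcal N(0,1/p)$ otherwise. All these variables are independent.

**Conjecture 4.4 (Planted Sparse Vector; see [MW21]).** Fix $\zeta>0$. Along any sequence of parameters with $k\to\infty$, $p\le1/10$ and $k\le n\le p^2k^{2-\zeta}$, no polynomial-time test distinguishes the two distributions with advantage $1/2$.

Mao and Wein support this conjecture with lower bounds against low-degree polynomials. The lattice attack of [ZSWB22] uses discrete nonzero entries, whereas these are Gaussian.

**Lemma 4.5.** Suppose $\delta\le(\varepsilon/30)^2$ and $d\ge k+3\ln(1/\delta)$. Fix $Z\in\mathbb R^{k\times n}$ with all but at most $L/2$ columns in a hyperplane $u^\perp$. Let $O:\mathbb R^k\to\mathbb R^d$ be a uniformly random linear isometry. Then every $(\varepsilon,\delta)$-DP algorithm $\mathcal M$ satisfies
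$$\Pr\big[\|\mathcal M(OZ)-OO^T\|\le1/4\big]\le0.1.$$

*Proof.* Take $|u|=1$, and form $Z^\circ$ by setting the exceptional columns to zero. Condition on the restriction of $O$ to $u^\perp$, which determines $OZ^\circ$. The vector $y=Ou$ is then uniform on the unit sphere of a space of dimension $d-k+1$, and it is independent of $\mathcal M(OZ^\circ)$.

If one output is accurate for two choices $y$ and $y'$, then $\|yy^T-y'y'^T\|\le1/2$, that is, $\langle y,y'\rangle^2\ge3/4$. By the standard bound on spherical caps, $\mathcal M(OZ^\circ)$ is accurate with probability at most $2e^{-3(d-k+1)/8}\le2\delta$. Apply (3) for each $O$ and average. The probability in the lemma is at most $\delta^{-1/2}(2\delta+\delta/\varepsilon)\le0.1$. ∎

**Theorem 4.6.** Suppose $\delta\le(\varepsilon/30)^2$ and $d\ge k+3\ln(1/\delta)$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP. Suppose that, for every rank-$k$ projector $\Pi$, it estimates $\Pi$ to error $1/4$ with probability at least $0.7$ from $n$ samples of $\mathcal N(0,\Pi)$.

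1. Then $n>k-1+L/2$.
2. Suppose also that $k\to\infty$, that $d\le\operatorname{poly}(k)$, and that $\mathcal M$ runs in polynomial time. Under Conjecture 4.4, for every $\zeta>0$ we have $n\ge(kL)^{2/3}k^{-\zeta}$ for all large $k$.

*Proof.* Consider the test that draws $O$ and accepts $Z$ when $\|\mathcal M(OZ)-OO^T\|\le1/4$. It accepts the null distribution with probability at least $0.7$. If $n\le k-1+L/2$, then every $Z$ satisfies the hypothesis of Lemma 4.5, which is a contradiction. This proves part 1.

Hence $n\ge k$ and $p:=L/(20n)\le1/10$. Under the planted distribution, Markov's inequality shows that more than $L/2$ columns leave $u^\perp$ with probability at most $0.1$. So the test accepts with probability at most $0.2$, and its advantage is at least $1/2$. If $n<(kL)^{2/3}k^{-\zeta}$ for infinitely many $k$, then along that subsequence we eventually have $n<400p^2k^{2-3\zeta}\le p^2k^{2-\zeta}$. This contradicts the conjecture. ∎

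## 5 Approximate Case

We describe the noise by its trace and its largest eigenvalue.

**Problem 5.1.** Let $\rho>0$ and $K\ge k+\ln n$ be known. Suppose $\lambda:=\lambda_k(\Sigma)>0$ and
$$\operatorname{tail}_k(\Sigma)\le\rho^2\lambda,\qquad\lambda_{k+1}(\Sigma)\le\rho^2\lambda/K.$$
Given $n$ samples from $\mathcal N(0,\Sigma)$, estimate $\Pi=\Pi_k(\Sigma)$.

**Theorem 5.2.** There is a constant $c_0>0$ such that the following holds. Suppose $\rho^2\le c_0K$, $n\ge C(K+L+\rho L\sqrt K)$, and one of these conditions is met:

- (A) $\rho^2\le c_0$;
- (B) $\rho^2\le c_0$ and $n\ge C(kL\ln n)^{2/3}$;
- (C) $n\ge CKL$.

Then an $(\varepsilon,\delta)$-DP algorithm for Problem 5.1 outputs a rank-$k$ projector $\widehat\Pi$ such that, with probability at least $0.9$,
$$\|\widehat\Pi-\Pi\|\le C\rho\left(\frac1{\sqrt n}+\frac{\sqrt{dK\ln(1/\delta)}}{\varepsilon n}\right).\tag{5}$$
In cases (B) and (C), the algorithm runs in polynomial time.

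*Proof of Theorem 1.2 from Theorem 5.2.* Take $\rho=2\gamma\sqrt d$ and $K=k+\ln n+\rho^2/c_0$. For small $\gamma$ we have $K\le4d$, so $\Sigma$ satisfies the conditions of Problem 5.1. Condition (2) gives $n\ge C(K+L+\rho L\sqrt K)$ and makes the right side of (5) at most $\alpha$.

If $\rho^2\le c_0$, use case (B), or case (A) when time is unrestricted. Otherwise $\gamma dL\sqrt K\ge\sqrt{c_0}\,KL/4$, so the last term of (2) puts us in case (C). ∎

We treat cases (A) and (B) together, using the inefficient variant for (A). Section 5.3 treats case (C).

**Parameters.** Let $C_0\ge1$ be the absolute constant in (9) below. Let $\xi_{\max}$ bound the noise $\mathrm{TLap}(\varepsilon/28,\delta/28)$. Set
$$T=\lfloor2\xi_{\max}\rfloor+1=O(L),\qquad R=14T,\qquad\eta=\frac{16C_0K}n,\qquad\kappa=\frac{64C_0\rho^2}K.$$
By choosing $c_0$ small and then $C$ large, we ensure that
$$\kappa\le10^{-7},\qquad T\eta\sqrt\kappa\le10^{-6},\qquad\text{and, in cases (A) and (B),}\quad K\kappa\le1/256.\tag{6}$$
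A *scale* $s>0$ is a guess for $n\lambda$ up to a constant factor. At scale $s$, put
$$\tau=\kappa s,\qquad\theta=\sqrt\kappa\,s,\qquad r=17\sqrt{\eta\tau}.$$

**The estimator at scale $s$.** Define inlier sets and weights by
$$I_m(X)=\{i:\eta^{-1}x_ix_i^T-\tau I\in\mathcal L_m(X)\},\qquad w_i=\frac1T\,\#\{m:12T<m\le13T,\ i\in I_m(X)\}.$$
Let $H(y)=|y|^2/2$ for $|y|\le2r$, and $H(y)=2r|y|-2r^2$ otherwise. This function is convex and differentiable, with $|\nabla H|\le2r$. For a weighting $v$, put
$$F_v(P)=\sum_iv_iH(x_i-Px_i)+\frac\theta2\|P\|_F^2.$$
Let $P_s(X)$ be the minimiser of $F_w$ over symmetric matrices, and let $f_s(X)=\Pi_k(P_s(X))$.

**The test at scale $s$.** Call a matrix $E$ *small* if $0\preceq E\preceq\tau I$ and $\operatorname{tr}E\le K\tau$. Define
$$\sigma_m(X)=\inf\{\operatorname{val}_X(\tilde{\mathbb E}):\tilde{\mathbb E}\text{ an $m$-functional},\ \tilde{\mathbb E}uu^T\preceq I,\ \tilde{\mathbb E}|u|^2\ge d-k+1\}.$$
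For $0\le m\le T$, let $\mathsf C_m(X)$ be the conjunction of four conditions.

- **(a)** $|I_{R-m}(X)|\ge n-m$.
- **(b)** $s\le\sigma_{R-m}(X)$ and $\sigma_m(X)\le96s$.
- **(c)** There are a weighting $w^*$ with $\operatorname{def}(w^*)\le m$ and a small matrix $E$ such that $\frac1{32}M_{w^*}-E\in\mathcal L_{R-m}(X)$.
- **(d)** There is an $m$-functional, whose $u$-variables are the entries of a symmetric $d\times d$ matrix $Q$, such that $\tilde{\mathbb E}Q^2=\tilde{\mathbb E}Q$, $\operatorname{tr}\tilde{\mathbb E}Q\ge d-k$, and $W=\sum_i\tilde{\mathbb E}(1-a_i)Qx_ix_i^TQ$ is small.

Let $q_s(X)$ be the number of $m<T$ for which $\mathsf C_m(X)$ holds.

> **Algorithm 2: Approximate Subspace Estimator**
>
> 1. For each $s\in\{2^t:t\in\mathbb Z\}$ with $\sigma_T(X)/96\le s\le\sigma_T(X)$, draw $\xi_s\sim\mathrm{TLap}(\varepsilon/28,\delta/28)$.
> 2. Choose the largest such $s$ with $q_s(X)+\xi_s>\xi_{\max}$. If there is none, return $\bot$.
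> 3. Set $\Delta=1200\,\eta\sqrt\kappa$. Draw $G\in\mathbb R^{d\times d}$ with independent $\mathcal N(0,8\Delta^2\ln(2.5/\delta)/\varepsilon^2)$ entries.
> 4. Return $\widehat\Pi=\Pi_k\big(f_s(X)+(G+G^T)/2\big)$.

Step 1 considers at most seven scales. In the efficient variant, the weights and conditions (a)–(d) are computed by semidefinite programs of polynomial size. So is $P_s(X)$, because $H(y)=\min_e(|y-e|^2/2+2r|e|)$.

### 5.1 Privacy

Nothing in this subsection assumes that the data are random. Call $X$ *safe* at scale $s$ if $|I_{13T}(X)|\ge n-T$ and there is a weighting $w^*$ with $\operatorname{def}(w^*)\le T$ such that

- $\lambda_{k+1}(M_{w^*})\le256\tau$, and
- $\lambda_k(M_v)\ge s/2$ for every weighting $v\le w^*$ with $\operatorname{def}(v)\le12T$.

We first show that $f_s$ is stable on safe datasets, and then that the test certifies safety.

**Lemma 5.3.**

1. If $w_i>0$ and $\operatorname{def}(v)\le12T$, then $x_ix_i^T\preceq\eta(M_v+\tau I)$.
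2. Suppose $X,X'$ agree outside position $j$, and each has $|I_{13T}|\ge n-T$. Then their weights satisfy $w_j+w'_j+\sum_{i\ne j}|w_i-w'_i|\le4$.

*Proof.* Part 1 follows from Lemma 3.2(2). For part 2, Lemma 3.2(4) gives $|w_i-w'_i|\le1/T$ for $i\ne j$. Both weights equal $1$ on $I_{13T}(X)\cap I_{13T}(X')$, and this set omits at most $2T$ indices. ∎

**Lemma 5.4.** Let $v\le w$ be a weighting with $\operatorname{def}(v)\le12T$, $\lambda_k(M_v)\ge s/2$ and $\lambda_{k+1}(M_v)\le256\tau$. Put $P^v=M_v(M_v+\theta I)^{-1}$. Then
$$\|(I-P^v)(M_v+\tau I)^{1/2}\|\le17\sqrt\tau.$$
Moreover, $|x_i-P^vx_i|\le r$ whenever $w_i>0$, and $P^v$ minimises $F_v$.

*Proof.* The squared norm is the maximum of $\theta^2(\mu+\tau)/(\mu+\theta)^2$ over the eigenvalues $\mu$ of $M_v$. For $\mu\ge s/2$, this is at most $2\theta^2/\mu\le4\tau$. For $\mu\le256\tau$, it is at most $257\tau$. The residual bound now follows from Lemma 5.3(1).

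Every residual that appears in $F_v(P^v)$ therefore lies in the quadratic region of $H$. Hence $\nabla F_v(P^v)=-(I-P^v)M_v+\theta P^v=0$. ∎

**Lemma 5.5 (Stability).** If neighbours $X,X'$ are both safe at scale $s$, then $\|f_s(X)-f_s(X')\|_F\le\Delta$.

*Proof.* Let the datasets agree outside position $j$. Write $F,F'$ for their objectives and $P,P'$ for the minimisers. Let $w^*$ witness the safety of $X$, and put
$$J=\big(I_{13T}(X)\cap I_{13T}(X')\big)\setminus\{j\}.$$
Let $v$ equal $w^*$ on $J$ and zero elsewhere. Then $\operatorname{def}(v)\le4T$ and $v\le w,w',w^*$. The objects $M_v$, $F_v$ and $P^v$ are the same for both datasets, and Lemma 5.4 applies to both.

*Step 1: few points leave the quadratic region.* Since $F(P)\le F(P^v)$ and $H\ge0$,
$$F_v(P)-F_v(P^v)\le\sum_i(w_i-v_i)H(x_i-P^vx_i)\le2Tr^2.$$
For $i\in J$, put $y_i=x_i-Px_i$ and $y_i^0=x_i-P^vx_i$, and let
$$D_i=H(y_i)-H(y_i^0)-\langle\nabla H(y_i^0),y_i-y_i^0\rangle.$$
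Because $\nabla F_v(P^v)=0$,
$$F_v(P)-F_v(P^v)=\sum_{i\in J}v_iD_i+\frac\theta2\|P-P^v\|_F^2.$$

Call $i\in J$ *bad* if $|y_i|>2r$. If $i$ is not bad, then $D_i=|(P-P^v)x_i|^2/2$. If $i$ is bad, then the segment from $y_i^0$ to $y_i$ stays in the quadratic region for length at least $r$, because $|y_i^0|\le r$. Convexity then gives $D_i\ge r^2/2$. Thus the bad indices have total $v$-weight at most $4T$, and
$$\sum_{i\in J\text{ not bad}}v_i|(P-P^v)x_i|^2+\theta\|P-P^v\|_F^2\le4Tr^2=1156\,T\eta\sqrt\kappa\,\theta\le\frac\theta{100}.\tag{7}$$

In particular, $\|P-P^v\|\le0.1$. We have $\lambda_k(P^v)\ge1-2\sqrt\kappa$ and $\lambda_{k+1}(P^v)\le256\sqrt\kappa$. So (6) gives
$$\lambda_k(P)\ge3/4,\qquad\lambda_{k+1}(P)\le1/4.$$
The same conclusions hold for $P'$.

Obtain $g$ from $v$ by zeroing every index that is bad for $P$ or for $P'$. Then $\operatorname{def}(g)\le12T$ and $g\le w^*$, so $\lambda_k(M_g)\ge s/2$. Put $\bar M=M_g+\theta I$.

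*Step 2: the minimisers are close in the norm given by $\bar M$.* Let $E=P-P'$. Each term of $F$ is convex, and for $g_i>0$ both residuals lie in the quadratic region. Hence
$$\|E\bar M^{1/2}\|_F^2\le\langle\nabla F(P)-\nabla F(P'),E\rangle=\langle\nabla(F'-F)(P'),E\rangle.$$
The equality uses the optimality of $P$ and $P'$ in the symmetric direction $E$.

By Lemma 5.3, $F'-F$ is a linear combination of terms $H(x-Px)$ whose coefficients have absolute sum at most $4$. Each $x$ that occurs satisfies $xx^T\preceq\eta(M_g+\tau I)\preceq\eta\bar M$, and so $|Ex|\le\sqrt\eta\,\|E\bar M^{1/2}\|_F$. Since $|\nabla H|\le2r$, we conclude that
$$\|E\bar M^{1/2}\|_F\le8r\sqrt\eta=136\,\eta\sqrt\tau.\tag{8}$$

*Step 3: passing to the eigenspace.* Write $\Pi_P=\Pi_k(P)$ and $\Pi_g=\Pi_k(M_g)$. By Lemma 5.4, (7) and (6),
$$\|(I-P)M_g^{1/2}\|\le17\sqrt\tau+0.1\sqrt\theta\le\sqrt\theta/2.$$
On the range of $I-\Pi_P$, the eigenvalues of $I-P$ are at least $3/4$. Therefore
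$$\|\Pi_P-\Pi_g\|=\|(I-\Pi_P)\Pi_g\|\le\tfrac43\|(I-P)\Pi_g\|\le\tfrac43\cdot\tfrac{\sqrt\theta}2\sqrt{2/s}\le\sqrt{\theta/s}.$$
It follows that
$$\|\bar M^{-1/2}\Pi_P\|\le\|\bar M^{-1/2}\Pi_g\|+\theta^{-1/2}\|\Pi_P-\Pi_g\|\le3/\sqrt s.$$
With (8), this gives $\|E\Pi_P\|_F\le408\,\eta\sqrt\kappa$. Lemma 2.1, with gap at least $1/2$, now bounds $\|f_s(X)-f_s(X')\|_F$ by $2\sqrt2\cdot408\,\eta\sqrt\kappa\le\Delta$. ∎

**Lemma 5.6.** In cases (A) and (B), the predicates $\mathsf C_m$ form a ladder at every scale $s$. If $\mathsf C_T(X)$ holds, then $X$ is safe and $\sigma_T(X)/96\le s\le\sigma_T(X)$.

*Proof.* Let $X,X'$ agree outside position $j$. Each part of the ladder property follows from Lemma 3.2(4). For (a), we have $I_{m+1}(X)\setminus\{j\}\subseteq I_m(X')$. For (b), we have $\sigma_{m+1}(X')\le\sigma_m(X)$, and likewise with the datasets exchanged. For (c), set $w_j^*=0$ and use downward closure. For (d), substitute $a_j=1$, which removes one positive semidefinite summand from $W$.

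Now assume $\mathsf C_T(X)$. Condition (b) gives $s\le\sigma_{13T}(X)\le\sigma_T(X)\le96s$, and (a) gives $|I_{13T}(X)|\ge n-T$. Take $w^*$ and $E$ from (c), and take $\tilde{\mathbb E}$ and $W$ from (d). Write $M=M_{w^*}$ and $N=\tilde{\mathbb E}Q$. Since $N=\tilde{\mathbb E}Q^2$ and $I-N=\tilde{\mathbb E}(I-Q)^2$, we have $0\preceq N\preceq I$.

We know that $M/32-E\in\mathcal L_T(X)$. Applying this with $u=Qy$, for every fixed $y\in\mathbb R^d$, gives
$$\tfrac1{32}\tilde{\mathbb E}QMQ\preceq W+\tilde{\mathbb E}QEQ.$$
The matrix $\tilde{\mathbb E}QEQ$ is small, because it is at most $\tau N$ and has trace $\langle E,N\rangle$. Also, $\tilde{\mathbb E}QMQ-NMN=\tilde{\mathbb E}(Q-N)M(Q-N)\succeq0$. Taking norms and traces gives
$$\|NMN\|\le64\tau,\qquad\operatorname{tail}_k(M)\le\langle M,N\rangle\le64K\tau\le s/4.$$

Let $v\le w^*$ have $\operatorname{def}(v)\le12T$. Choose a genuine functional in which $a$ has mean $\mathbf 1-v$, and $u$ is independent of $a$ with second moment $I-\Pi_{k-1}(M_v)$. It shows that $\operatorname{tail}_{k-1}(M_v)\ge\sigma_{13T}(X)\ge s$. Hence
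$$\lambda_k(M_v)\ge s-\operatorname{tail}_k(M)\ge s/2.$$

In particular $\lambda_k(M)\ge s/2$, so $\langle\Pi_k(M),N\rangle\le1/2$. Thus the $k$ smallest eigenvalues of $N$ sum to at most $1/2$. Since $\operatorname{tr}N\ge d-k$ and $N\preceq I$, each of the other $d-k$ eigenvalues is at least $1/2$. Every $y$ in the span of their eigenvectors equals $Ny'$ for some $y'$ with $|y'|\le2|y|$. Therefore $y^TMy\le256\tau|y|^2$ on this span, which proves $\lambda_{k+1}(M)\le256\tau$. ∎

**Lemma 5.7.** In cases (A) and (B), Algorithm 2 is $(\varepsilon,\delta)$-DP.

*Proof.* Fix neighbours $X,X'$. A scale with score zero never passes. By Lemma 5.6, every power of two with positive score is considered in Step 1. So the algorithm behaves as if it tested all powers of two.

At most $14$ scales have positive score on $X$ or on $X'$, and each score has sensitivity $1$. By composition, the distributions of the selected scale are $(\varepsilon/2,\delta/2)$-indistinguishable. Both datasets are safe at each of these scales. By Lemmas 5.5 and 2.4(2), the outputs given the scale are also $(\varepsilon/2,\delta/2)$-indistinguishable. Composing the two stages proves the lemma. ∎

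### 5.2 Accuracy

Write $x_i=Uz_i+b_i$. The columns of $U$ are the top $k$ eigenvectors of $\Sigma$, multiplied by the square roots of their eigenvalues, and $z_i\sim\mathcal N(0,I_k)$. The vector $b_i=(I-\Pi)x_i$ is independent of $z_i$. Put $Z=(z_1,\dots,z_n)$, $Y=(b_1,\dots,b_n)$ and $B=YY^T$. Let the columns of $V\in\mathbb R^{n\times k}$ be an orthonormal basis of the row space of $Z$, chosen as a function of $Z$.

Given $Z$, the matrix $YV$ has $k$ independent columns distributed as $b_1$. Since $k+\ln n\le K\le n/C$, Lemma 2.2 provides an absolute constant $C_0$ such that, with probability at least $0.99$,
$$\begin{gathered}\tfrac n2I\preceq ZZ^T\preceq2nI,\qquad\max_i|z_i|^2\le C_0K,\qquad\max_i|b_i|^2\le C_0\rho^2\lambda,\\\|B\|\le C_0n\rho^2\lambda/K,\qquad\|YV\|^2\le C_0\rho^2\lambda.\end{gathered}\tag{9}$$
Lemma 3.3 applies in all three cases, because $n\ge CKL$ also implies its hypothesis. Let $\mathcal E$ be the event that (9) holds and $\frac n4I\in\mathcal L_R(Z)$. It has probability at least $0.98$.

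**Lemma 5.8.** On $\mathcal E$, the following hold.

1. At every scale $s\ge n\lambda/32$, the matrix $2B$ is small and $I_R(X)=[n]$. If $X$ is also safe at that scale, then $f_s(X)=\Pi_k(XX^T)$.
2. In cases (A) and (B), Algorithm 2 selects a scale $s\ge n\lambda/32$ at which $X$ is safe.

*Proof.* Use the identity $(p+q)^2=\frac12p^2-q^2+\frac12(p+2q)^2$ with $p=\langle Uz_i,u\rangle$ and $q=\langle b_i,u\rangle$. For every $R$-functional it gives
$$\operatorname{val}_X(\tilde{\mathbb E})\ge\tfrac12\operatorname{val}_{UZ}(\tilde{\mathbb E})-\tilde{\mathbb E}u^TBu.$$
By Lemma 3.2(3),
$$\tfrac n8UU^T-B\in\mathcal L_R(X).\tag{10}$$

For part 1, we have $\tau\ge2C_0n\rho^2\lambda/K$ and $\operatorname{tr}B\le C_0n\rho^2\lambda$, so $2B$ is small. Moreover,
$$\eta^{-1}x_ix_i^T\preceq\frac2\eta\big(|z_i|^2UU^T+|b_i|^2I\big)\preceq\frac n8UU^T+\frac\tau2I.$$
Since $B\preceq\frac\tau2I$, (10) and downward closure give $I_R(X)=[n]$. Thus $w=\mathbf 1$.

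We also have $\lambda_{k+1}(XX^T)\le\|B\|\le\tau$, and safety gives $\lambda_k(XX^T)\ge s/2$. Lemma 5.4 with $v=\mathbf 1$ shows that $P_s(X)=XX^T(XX^T+\theta I)^{-1}$. This matrix has the same top $k$ eigenspace as $XX^T$.

For part 2, let $s_0$ be the power of two in $(n\lambda/32,n\lambda/16]$. We check $\mathsf C_0$ at this scale.

- Condition (a) follows from part 1.
- For (b), note that (6) gives $\operatorname{tr}B\le n\lambda/16$. If $0\preceq N\preceq I$ and $\operatorname{tr}N\ge d-k+1$, then $\langle UU^T,N\rangle\ge\lambda$. So (10) gives $\sigma_R(X)\ge n\lambda/16\ge s_0$. Taking $a=0$ and $\tilde{\mathbb E}uu^T=I-\Pi_{k-1}(\Sigma)$ gives $\sigma_0(X)\le2n\lambda+\operatorname{tr}B\le96s_0$.
- For (c), take $w^*=\mathbf 1$ and $E=2B$. Then use $XX^T\preceq4nUU^T+2B$ and (10).
- For (d), take $a=0$ and $Q=I-\Pi$, so that $W=B$.

Hence $q_{s_0}(X)=T>2\xi_{\max}$, and $s_0$ passes. The selected scale is therefore at least $s_0$. Its score is positive, so $X$ is safe there by Lemma 5.6. ∎

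**Lemma 5.9.** On $\mathcal E$, we have $\|\Pi_k(XX^T)-\Pi\|=O(\rho/\sqrt n)$.

*Proof.* Since $\Pi XV=UZV$, the least singular value of $XV$ is at least $\sqrt{n\lambda/2}$. The projector $\widetilde\Pi$ onto the range of $XV$ therefore satisfies
$$\|\widetilde\Pi-\Pi\|\le\frac{\|YV\|}{\sqrt{n\lambda/2}}=O(\rho/\sqrt n).$$
The difference $B'=XX^T-XVV^TX^T$ equals $Y(I-VV^T)Y^T$. Thus $B'=B'(I-\Pi)$ and $\|B'\|\le\|B\|\le n\lambda/4$. Apply Lemma 2.1 to $XVV^TX^T$ and $XX^T$ to get
$$\|\widetilde\Pi-\Pi_k(XX^T)\|\le\frac{\|B\|\,\|(I-\Pi)\widetilde\Pi\|}{n\lambda/2-\|B\|}\le\|\widetilde\Pi-\Pi\|.$$
The triangle inequality finishes the proof. ∎

*Proof of Theorem 5.2 in cases (A) and (B).* Privacy is Lemma 5.7. On $\mathcal E$, Lemmas 5.8 and 5.9 give $\|f_s(X)-\Pi\|=O(\rho/\sqrt n)$.

We also have $\|\widehat\Pi-f_s(X)\|\le2\|G\|$. This is trivial when $\|G\|\ge1/2$, and it follows from Lemma 2.1 otherwise. By Lemma 2.2, $\|G\|=O(\Delta\sqrt{d\ln(1/\delta)}/\varepsilon)$ with probability $0.99$. Since $\Delta=O(\rho\sqrt K/n)$, this proves (5). ∎

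### 5.3 Larger Noise

In case (C), the total noise variance may exceed $\lambda$, so conditions (b)–(d) no longer certify a gap. However, we now have $T\eta\le10^{-3}$, which lets us test eigenvalues directly. We keep the estimator and replace Steps 1 and 2 of Algorithm 2.

*Proof of Theorem 5.2 in case (C).* Split the data into $\Theta(L)$ equal batches, with a large implied constant, ignoring any leftover points in this step. In each batch, round the $k$th eigenvalue of the empirical covariance down to a power of two, leaving zero unchanged. Let $\hat\lambda$ be the most frequent value according to an $(\varepsilon/4,\delta/4)$-DP histogram. Return $\bot$ if there is no such value or it is zero. Otherwise set $s=n\hat\lambda/8$.

At this scale, put $A(X)=M_w+\tau I$. Let $\mathsf C_m(X)$ consist of condition (a) together with
$$\lambda_k(A(X))\ge s(1+4\eta)^{-m},\qquad\lambda_{k+1}(A(X))\le2\tau(1+4\eta)^m.$$
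Test the score of these predicates with the same noise and threshold as before. If it passes, run Steps 3 and 4, and otherwise return $\bot$.

*Privacy.* Suppose $\mathsf C_m(X)$ holds for some $m<T$, and let $X'$ be a neighbour. Then (a) holds for $X'$ at level $m+1$, and Lemma 5.3(2) applies to the pair. Apply Lemma 5.3(1) to the indicator of the set $J$ from the proof of Lemma 5.5. It shows that every point $x$ of positive weight in either dataset satisfies both $xx^T\preceq\eta A(X)$ and $xx^T\preceq\eta A(X')$. Therefore
$$(1+4\eta)^{-1}A(X)\preceq A(X')\preceq(1+4\eta)A(X),$$
and the predicates form a ladder.

If $\mathsf C_T(X)$ holds, take $w^*=w$. Then $\operatorname{def}(w)\le T$ and $\lambda_{k+1}(M_w)\le3\tau$. For $v\le w$ with $\operatorname{def}(v)\le12T$, Lemma 5.3(1) gives $M_w-M_v\preceq12T\eta A(X)$. Hence
$$\lambda_k(M_v)\ge(1-12T\eta)\lambda_k(A(X))-\tau\ge s/2.$$
So $X$ is safe. Privacy follows from Lemma 5.5 and composition, as in Lemma 5.7.

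*Accuracy.* The size of each batch is a large multiple of $K$. The bounds (9), applied to one batch, put its $k$th empirical eigenvalue in $[\lambda/2,3\lambda]$ with probability $0.99$. For the lower bound, project onto the range of $\Pi$. For the upper bound, project away from the top $k-1$ eigenvectors of $\Sigma$.

With probability $0.99$, at least $90\%$ of the batches therefore report one of the at most four powers of two in $(\lambda/4,3\lambda]$. With probability $0.99$, the histogram has error at most $0.05$. On these two events $\hat\lambda$ is one of those values, and $n\lambda/32\le s\le n\lambda/2$.

On $\mathcal E$, Lemma 5.8(1) then gives $I_R(X)=[n]$ and $\lambda_{k+1}(A(X))\le2\tau$. Also $\lambda_k(A(X))\ge n\lambda/2\ge s$. So $\mathsf C_0(X)$ holds, the test passes, and $f_s(X)=\Pi_k(XX^T)$. The bound (5) follows as in Section 5.2. ∎

## References

- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
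- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. COLT 2023.
- [BLMS26] G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912.
- [BNS16] M. Bun, K. Nissim, U. Stemmer. Simultaneous private learning of multiple concepts. ITCS 2016.
- [CXZ24] T. Cai, D. Xia, M. Zha. Optimal differentially private PCA and estimation for spiked covariance matrices. arXiv:2401.03820.
- [DHPT24] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
- [DK70] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation, III. SIAM J. Numer. Anal., 1970.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
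- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [DS26] J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419.
- [DTTZ14] C. Dwork, K. Talwar, A. Thakurta, L. Zhang. Analyze Gauss. STOC 2014.
- [FDY22] J. Fang, W. Dong, K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
- [GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.
- [GH22] K. Georgiev, S. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. arXiv:2211.00724.
- [HKMN23] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
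- [HSS15] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT 2015.
- [Hub64] P. Huber. Robust estimation of a location parameter. Ann. Math. Statist., 1964.
- [KMMST25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. arXiv:2411.03087.
- [KMSSU22] G. Kamath, A. Mouzakis, V. Singhal, T. Steinke, J. Ullman. A private and computationally-efficient estimator for unbounded Gaussians. COLT 2022.
- [KMV22] P. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. COLT 2022.
- [MW21] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [NRS07] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
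- [SS21] V. Singhal, T. Steinke. Privately learning subspaces. arXiv:2106.00001.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.
- [Tsf24] E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* 2018.
- [ZSWB22] I. Zadik, M. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. COLT 2022.
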